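\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FOBD}{\ensuremath{\mathrm{FO}^2_{\mathrm{BD}}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\tb}[1]{\mathit{#1}}
\newcommand{\assume}{\texttt{assume}\ }
\newcommand{\ins}{\texttt{insert}\ }

\title{On the temporal verification of web applications\\ with keyed SQL updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itzhaky et al.\ showed how to check one call of a script with embedded SQL against a contract, using an invariant supplied by the user. We verify an application over all sequences of calls, and need no such invariant. Tables have any arity and grow without bound. Scripts may join them freely, test that no row has a given key, and insert, delete and update rows by key. General \texttt{NOT EXISTS} subqueries and bulk updates are excluded.

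We prove two decidability results. Suppose first that scripts are atomic and that each script builds all the keys it writes from the same set of parameters. Then universally quantified LTL properties without the next operator are decidable. The problem is 4EXPTIME-complete when the initial database is described in two-variable logic, 3EXPTIME-complete when it is empty, and 2EXPTIME-complete when in addition the arity is at most three. Suppose next that scripts run concurrently without isolation, as sequences of separate reads and idempotent writes. Then universal invariants are decidable whichever keys a script writes, although they are undecidable when such scripts run one at a time.
\end{abstract}

\section{Introduction}

A web application is typically a collection of short scripts around a relational database. Clients call the scripts in any order, any number of times, and with arguments of their choice. The application is correct if all the resulting behaviors are acceptable.

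Itzhaky, Kotek, Rinetzky, Sagiv, Tamir, Veith and Zuleger~\cite{IKR} made the verification of a \emph{single call} decidable. Their tables have at most two columns of unbounded range, and their contracts are written in \FOBD, the two-variable fragment of first-order logic with extra variables over bounded domains. To reason about a whole application, the user must find an inductive invariant and must assume that calls do not overlap. They list global temporal specifications and joins among the goals for future work.

Together these goals appear out of reach. Reachability is already undecidable for systems that update one binary relation under positive existential guards~\cite{AAAMR}. Accordingly, the main decidable classes of database-driven systems keep the database read-only, bound the number of values in it, or limit how updatable rows can be compared~\cite{DHV,DLV,BCDDM,CGGMR}.

We show that none of these restrictions is necessary if one restricts what a script may \emph{write in one atomic step}. Call the unbounded entries of a row its \emph{key}. We consider \emph{keyed} scripts. They read through arbitrary joins, may test that no row has a given key, and modify rows whose keys they name. A keyed script is \emph{anchored} if all the keys it writes are built from the same set of parameters. For example, a script that consults ten tables and then changes the rows for one pair (user, newsletter) is anchored.

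\paragraph*{Main contributions}
\begin{enumerate}
\item For atomic anchored scripts, we decide universally quantified LTL properties without the next operator. There is no bound on the arity, the size of the database or the length of runs. The initial database may be any model of an \FOBD\ sentence, with wider tables starting empty (Theorem~\ref{thm:main}).
\item We determine the complexity of this problem. It is 4EXPTIME-complete, and drops to 3EXPTIME-complete for an empty initial database and to 2EXPTIME-complete if the arity is also bounded.
\item For keyed scripts that run concurrently without isolation, with separate reads and idempotent writes, we decide universal invariants. Here the scripts need not be anchored (Theorem~\ref{thm:race}). This is how keyed statements run in autocommit mode.
\item We show that the first problem becomes undecidable with any one of the following: atomic writes to two different keys, \texttt{NOT EXISTS}, a bulk deletion, a functional dependency in the precondition, or existential quantifiers in the property (Theorem~\ref{thm:undec}).
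\end{enumerate}

The proofs rest on one observation. Two \emph{runs} of an anchored application that treat their common values in the same way can be merged into one run. It follows that a write which happened once can be made to happen again, and then that the history of a few values has a finite summary from which nothing relevant is missing.

\section{Running Example}\label{se:running}

Consider the part of a conference system in which reviewers recruit subreviewers. The fact $\tb{Rev}(u,p)$ says that $u$ reviews paper $p$. The facts $\tb{Inv}(v,u,p)$ and $\tb{Sup}(v,u,p)$ say that $v$ has invited $u$ and that $v$ supervises $u$. All columns are unbounded, and the tables are initially empty.
\[
\begin{array}{ll}
\texttt{appoint}(u,p): & \ins \tb{Rev}(u,p)\\
\texttt{invite}(v,u,p): & \assume \tb{Rev}(v,p);\ \assume \neg\tb{Rev}(u,p);\ \ins \tb{Inv}(v,u,p)\\
\texttt{withdraw}(v,u,p): & \texttt{delete}\ \tb{Inv}(v,u,p)\\
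\texttt{accept}(v,u,p): & \assume \tb{Inv}(v,u,p);\ \ins \tb{Rev}(u,p)\\
\texttt{supervise}(v,u,p): & \assume \tb{Inv}(v,u,p)\land\tb{Rev}(u,p);\ \ins \tb{Sup}(v,u,p)\\
\texttt{escalate}(w,v,u,p): & \assume \tb{Sup}(w,v,p)\land\tb{Sup}(v,u,p);\ \ins \tb{Sup}(w,u,p)
\end{array}
\]
Each script writes one row, so it is anchored. We want nobody to supervise themselves:
\[
\forall u,p\ \ \G\,\neg\tb{Sup}(u,u,p).
\]

The property holds because $v$ can supervise $u$ only if $v$ became a reviewer before $u$. This order is recorded nowhere in the database, and no first-order sentence over the three tables is an inductive invariant that proves the property. Such a sentence would have to accept a long path of accepted invitations, and to reject the same path together with a disjoint long cycle. First-order logic cannot separate the two.

Small changes break the property. If we add a script that deletes $\tb{Rev}(u,p)$, two people can invite each other in turn. If the commands of different calls interleave, the property still holds, but only because of the order of the two tests in \texttt{invite}. With the tests exchanged, a call with $v=u$ passes both when $u$ is appointed between them. Our procedures decide all these variants without any annotation.

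\section{Verification of Keyed Applications}\label{se:lang}

\subsection{Data model and scripts}

We use the data model of~\cite{IKR} without its limit on the number of unbounded columns. Every column ranges over the unbounded domain or over one of several \emph{bounded domains}, which are listed in the input. We write facts as $R(\bar a,\bar b)$, where the \emph{key} $\bar a$ collects the unbounded entries. Several rows may share a key. A \emph{database state} consists of a finite non-empty universe of unbounded values and a set of facts over it. The universe contains finitely many distinct \emph{constants}. Its size is arbitrary, and it stays fixed during a run.

A first-order formula with equality is \emph{local} if all its quantifiers range over bounded domains. A \emph{keyed script} $f(\bar p)$ has bounded and unbounded parameters, and is a sequence of commands
\[
\assume\varphi(\bar p)\qquad\text{and}\qquad R(\bar t,\bar z):=\varphi(\bar p,\bar z).
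\]
Here $\varphi$ is local, $\bar t$ consists of unbounded parameters and constants, and $\bar z$ is a tuple of distinct bounded variables. The assignment replaces the rows of $R$ with key $\bar t$ by the rows $(\bar t,\bar z)$ that satisfy $\varphi$. A \emph{call} chooses values for $\bar p$ and executes the commands in order. It is possible only if every \texttt{assume} succeeds. An \emph{application} is a finite set of scripts. A script is \emph{anchored} if the same set of parameters occurs in $\bar t$ in all its assignments.

Assignments express \texttt{INSERT}. They also express \texttt{DELETE}, and \texttt{UPDATE} of bounded columns, when the \texttt{WHERE} clause fixes the key. A script with branches is represented by its paths. Choosing a row from a join is an \texttt{assume} in which the join variables are additional parameters. A query can be tested for emptiness when it fixes the keys of the rows it inspects.

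The functions \texttt{subscribe}, \texttt{unsubscribe}, \texttt{bid} and \texttt{assign} of~\cite{IKR} are anchored keyed scripts. The other functions there modify rows without naming their keys, and are not covered as written.

\subsection{The verification problem}

A \emph{precondition} $\pre$ is an \FOBD\ sentence. That is, it has two variables $x,y$ over the unbounded domain and any number of bounded variables, and it mentions only tables with at most two unbounded columns. An \emph{initial database} is a database state that satisfies $\pre$ and in which all wider tables are empty. A \emph{serial execution} is an infinite sequence of states that begins with an initial database, in which each later state equals its predecessor or arises from it by a call.

A \emph{property} has the form $\forall\bar x\,\psi$. Here $\psi$ is an LTL formula without the next operator, whose atoms are local formulas with free variables among $\bar x$. An \emph{invariant} is a property $\forall\bar x\,\G\,\theta$ with $\theta$ local. The \emph{verification problem} asks, given an application, a precondition and a property, whether every serial execution satisfies $\psi$ for all values of $\bar x$. Fairness assumptions about the rows over $\bar x$ can be written into $\psi$.

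\begin{theorem}\label{thm:main}
The verification problem for applications of anchored keyed scripts is decidable. It is
\begin{enumerate}
\item[(i)] 4EXPTIME-complete in general;
\item[(ii)] 3EXPTIME-complete if all tables are initially empty;
\item[(iii)] 2EXPTIME-complete if, in addition, tables have at most $a$ columns, for any fixed $a\ge3$.
\end{enumerate}
The lower bounds hold already for invariants.
\end{theorem}

We prove the upper bounds in the rest of this section and in Section~\ref{se:cells}, and the lower bounds in Section~\ref{se:hard}.

\subsection{Cell systems}

Fix a schema and a finite set $C$ of unbounded values. All other unbounded values are called \emph{objects}. Renamings are injective and move only objects. The \emph{support} of a fact is the set of objects in it.

For a finite set $V$ of objects, a \emph{state on $V$} is a set $D$ of facts whose supports are contained in $V$. For $S\subseteq V$, the restriction $D|S$ is the state on $S$ formed by the facts of $D$ with support contained in $S$. We call a subset $T\subseteq V$ a \emph{cell}. Its \emph{value} in $D$ is the set of facts of $D$ whose support is exactly $T$. In particular, the cell $\emptyset$ holds the facts over $C$.

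A \emph{move at $T$} is a triple $\mu=(T,P,A)$, where $P$ is a state on $T$ and $A$ is a value for $T$. It is \emph{applicable} in $D$ if $D|T=P$. Applying it sets the value of $T$ to $A$ and changes nothing else. A \emph{history} on $V$ is a state on $V$ followed by a sequence of moves, each applicable in its turn. The restriction $h|S$ of a history restricts the first state to $S$ and keeps the moves at subsets of $S$. It is a history on $S$.

A \emph{cell system of width $k$} consists of the following two items, both closed under renaming.
\begin{itemize}
\item A set of \emph{rules} $(Q,\mu)$, where $Q$ is a state on at most $k$ objects and $\mu$ is applicable in $Q$. A move $\mu$ is \emph{enabled} in $D$ if $(D|X,\mu)$ is a rule for some set $X$ of objects of $D$.
\item A class $\cI$ of \emph{initial states}, closed under restriction and under \emph{amalgamation}. The latter means that if $D_1,D_2\in\cI$ are states on $V_1,V_2$ that agree on $V_1\cap V_2$, then some $D\in\cI$ on $V_1\cup V_2$ restricts to both.
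\end{itemize}
A \emph{run} is a finite or infinite history that starts in $\cI$ and makes only enabled moves. Let $q$ be the number of states on a fixed set of $k$ objects.

\begin{theorem}\label{thm:cells}
Given the rules of a cell system, its initial states on at most $k$ objects, and a set $F$ of values for the cell $\emptyset$, one can decide in time $2^{\poly(2^kq)}$
\begin{enumerate}
\item[(a)] whether some finite run ends with the value of $\emptyset$ in $F$;
\item[(b)] whether some infinite run makes infinitely many moves at $\emptyset$ that produce a value in $F$.
\end{enumerate}
\end{theorem}

\subsection{From applications to cell systems}\label{se:reduction}

Let $n$ be the size of the input and $k\le n$ the largest number of parameters of a script. We first replace the variables $\bar x$ of the property by constants, old or new, and consider each of the exponentially many ways to do so.

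The models of $\pre$ need not amalgamate, because $\pre$ may say that some element is unique. We put such elements into $C$. They are the \emph{kings} of Gr\"adel, Kolaitis and Vardi~\cite{GKV}.

\begin{lemma}\label{lem:init}
After adding polynomially many auxiliary tables of polynomial arity, there is a family of at most triply exponentially many pairs $(C,\cI)$ with the following properties.
\begin{enumerate}
\item $C$ contains the constants and has at most doubly exponential size.
\item $\cI$ is closed under renaming, restriction and amalgamation.
\item Every initial database has an expansion to the auxiliary tables that is isomorphic to a member of some $\cI$. Every member of an $\cI$ is a restriction of an expansion of an initial database.
\end{enumerate}
The family, with the members of each $\cI$ on at most $k$ objects, is computable in four-fold exponential time.
\end{lemma}

\begin{proof}
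We bring $\pre$ into Scott normal form. Working from the inside out, name each subformula that starts with an unbounded quantifier by a new table. This table has one unbounded column and a column for each free bounded variable. The result is a sentence
\[
\Phi=\forall x\forall y\,\alpha\ \land\ \bigwedge_i\forall\bar z\,\forall x\exists y\,\beta_i
\]
of polynomial size, with $\alpha$ and the $\beta_i$ local. The models of $\pre$ are exactly the reducts of the models of $\Phi$. Below, a \emph{model} is a finite model of $\Phi$ whose wider tables are empty.

The \emph{type} of a non-constant element $a$ is the set of facts whose key contains $a$ and otherwise only constants, with $a$ replaced by $x$. There are at most doubly exponentially many types. A \emph{king} is a non-constant element that shares its type with no other one. We name each king by its type. The \emph{profile} of a model consists of the set $C$ of constants and kings, the facts over $C$, and the set $\Theta$ of types of the remaining elements. There are at most triply exponentially many profiles. For each, let $\cI$ consist of all restrictions of models with that profile. Items 1 and 3 and closure under renaming and restriction are immediate.

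For amalgamation, let $D_1,D_2\in\cI$ agree on $T=V_1\cap V_2$. Extend them to models $M_1,M_2$ with the given profile whose common objects are exactly $T$, and take the union. It remains to choose the facts with key $(a,b)$ or $(b,a)$ for each object $a\notin T$ of $M_1$ and each object $b\notin T$ of $M_2$. The type of $b$ lies in $\Theta$, so at least two objects of $M_1$ have it. Choose one of them, $b'\ne a$, and copy the facts from $a,b'$ to $a,b$.

Together with the constants, $a,b$ now induce the same structure as $a,b'$. Hence $\alpha$ holds for $(a,b)$ and $(b,a)$. Every other pair lies inside $M_1$ or $M_2$, and every element keeps its witnesses for the $\beta_i$. We obtain a model with the same profile, and its restriction to $V_1\cup V_2$ is the amalgam.

Finally, let $D$ be a state on at most $k$ objects with empty wider tables and with the facts over $C$ that the profile prescribes. To test $D\in\cI$, add to $\Phi$ a complete description of $D$, using a name for each of its elements. Add also that every element outside $C$ has a type in $\Theta$, and that each type in $\Theta$ occurs twice outside $C$. Expand the bounded columns and quantifiers as in~\cite{IKR}. This gives a two-variable sentence of doubly exponential size. Finite satisfiability of two-variable sentences is in NEXPTIME~\cite{GKV}, so the test takes four-fold exponential time.
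\end{proof}

If all tables are initially empty, we do not need the lemma. We let $C$ be the set of constants and $\cI$ the class of states without facts.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix a pair $(C,\cI)$. Consider a call of an anchored script, and let $X$ be the set of objects among its arguments. All formulas in the script are local, so the call depends only on $D|X$. All facts it writes have the same support $T\subseteq X$, where we take $T=\emptyset$ if it has no assignments. So the call is a rule, and we list all rules by executing the scripts on all states with at most $k$ objects. We add idle rules at $\emptyset$, which change nothing.

The atoms of $\psi$ depend only on the value of $\emptyset$. Build a B\"uchi automaton for $\neg\psi$ with $2^{O(n)}$ states~\cite{VW}, and store its state in $O(n)$ further facts of the cell $\emptyset$. Let every rule at $\emptyset$ also make a transition of the automaton on the current truth values of the atoms. Let $F$ be the set of values in which the automaton is in an accepting state.

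Moves at other cells do not affect the atoms, $\psi$ is invariant under stuttering, and idle moves can be inserted anywhere. Also, by item 3 of Lemma~\ref{lem:init}, a run extends to a serial execution in which the additional values are not used. Hence the property fails if and only if question (b) of Theorem~\ref{thm:cells} has a positive answer for one of our systems.

We have $q=2^m$, where $m$ is the number of possible facts over $C$ and $k$ objects. This number is at most doubly exponential in case (i), exponential in case (ii), and polynomial in case (iii). The three bounds follow.
\end{proof}

\section{Reasoning about Cell Systems}\label{se:cells}

This section proves Theorem~\ref{thm:cells}. Runs and histories are finite unless stated otherwise.

\subsection{Merging runs and repeating moves}

\begin{lemma}[Merging]\label{lem:merge}
Let $\rho_1,\rho_2$ be runs on $V_1,V_2$ with $\rho_1|T=\rho_2|T$, where $T=V_1\cap V_2$. Then there is a run $\rho$ on $V_1\cup V_2$ with $\rho|V_1=\rho_1$ and $\rho|V_2=\rho_2$.
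\end{lemma}

\begin{proof}
Start from an amalgam of the two initial states. Call a move \emph{shared} if its cell is contained in $T$, and \emph{private} otherwise. Both runs have the same sequence of shared moves. Make each shared move once. Before it, make the private moves of $\rho_1$ that precede it and are still outstanding, and then those of $\rho_2$. Make the remaining private moves at the end.

The cell of a private move of $\rho_1$ is not contained in $V_2$, so the move does not change the state on $V_2$. The same holds with the roles exchanged. Thus the two restrictions are as required, and every move is enabled inside $V_1$ or inside $V_2$.
\end{proof}

A move may depend on rows that are later deleted. The next lemma keeps a copy of those rows.

\begin{lemma}[Replay]\label{lem:replay}
For every run $\rho$ on $V$ there is a run $\rho^+$ on some $V^+\supseteq V$ with $\rho^+|V=\rho$ and the following property. Let $E$ be a state on $V^+$ that agrees with the last state of $\rho^+$ on all cells not contained in $V$. Then every move of $\rho$ that is applicable in $E$ is enabled in $E$.
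\end{lemma}

\begin{proof}
We use induction on the length. For length zero take $\rho^+=\rho$. Suppose that $\rho^+$ is given and that $\rho\mu$ is a run, with $\mu$ a move at $T$. Let $\tilde\rho$, on $\tilde V$, be a copy of $\rho$ in which the objects outside $T$ are renamed to objects outside $V^+$. The renaming fixes $\mu$, so $\mu$ is enabled in the last state of $\tilde\rho$. Since $\rho^+|T=\rho|T=\tilde\rho|T$, we can merge $\rho^+$ and $\tilde\rho$. Append $\mu$ and call the result $(\rho\mu)^+$.

Let $E$ be as in the statement for $(\rho\mu)^+$. For the moves of $\rho$, apply the induction hypothesis to $E|V^+$. Now suppose that $\mu$ is applicable in $E$. A cell contained in $\tilde V$ is either contained in $T$ or not contained in $V$. In the first case its value in $E$ is prescribed by $\mu$, and in the second case by the assumption on $E$. In both cases it is the value at the end of $\tilde\rho$. So $E|\tilde V$ is the last state of $\tilde\rho$, and $\mu$ is enabled in $E$.
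\end{proof}

A move is \emph{known} at a position of a history if it occurs before that position. A \emph{loop} at a position is a sequence of known moves that leads from the state at that position back to the same state.

\begin{lemma}\label{lem:loop}
Inserting loops into a run on $V$ gives the restriction to $V$ of a run.
\end{lemma}

\begin{proof}
Let the run be $\rho_1\rho_2$, and let $\lambda$ be a loop at the end of $\rho_1$. Then $\rho_1^+\lambda\rho_2$ is a run. The moves of $\lambda$ are enabled by Lemma~\ref{lem:replay}, and those of $\rho_2$ are enabled inside $V$ as before. Further loops are inserted into this larger run in the same way.
\end{proof}

\subsection{Summaries of histories}

Let $h$ be a history with states $D_0,\dots,D_\ell$ and moves $\mu_1,\dots,\mu_\ell$. Step $i$ is \emph{reversible} if $\mu_i$ is among $\mu_1,\dots,\mu_{i-1}$ and some sequence of these earlier moves leads from $D_i$ back to $D_{i-1}$. Otherwise step $i$ is \emph{critical}. The \emph{summary} $\sigma(h)$ consists of $D_0$, the list of pairs $(D_{i-1},\mu_i)$ for the critical steps $i$, and $D_\ell$.

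\begin{lemma}\label{lem:summary}
\begin{enumerate}
\item A history on at most $k$ objects has $\poly(2^kq)$ critical steps.
\item $\sigma(h\mu)$ is computable from $\sigma(h)$ and $\mu$.
\item Inserting a loop into a history $h$ on $V$ does not change $\sigma(h|S)$ for any $S\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are at most $M=2^kq^2$ moves, so at most $M$ steps make a move for the first time. These steps cut the history into at most $M+1$ stretches. Within a stretch, the known moves define a fixed graph on at most $q$ states, and each critical step passes to a new strongly connected component of it. So each stretch has fewer than $q$ critical steps.

(2) The first occurrence of a move is critical. Hence the summary determines the known moves, and it contains the last state. This suffices to classify the next step.

(3) The loop restricts to a loop in $h|S$, possibly empty. Each of its steps is reversible, by going round the rest of the loop. All other steps keep their states and their sets of known moves.
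\end{proof}

Two runs with the same summary on $T$ may still behave differently on $T$. The next lemma removes the difference, so that they can be merged.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $\rho,\rho'$ be runs whose sets of objects both contain $T$, and suppose $\sigma(\rho|T)=\sigma(\rho'|T)$. Then one can insert loops into $\rho$ and $\rho'$ so that their restrictions to $T$ become equal.
\end{lemma}

\begin{proof}
The two restrictions start in the same state. Their move sequences have the form
\[
\pi_0\,c_1\,\pi_1\cdots c_s\,\pi_s\qquad\text{and}\qquad \pi'_0\,c_1\,\pi'_1\cdots c_s\,\pi'_s,
\]
where $c_1,\dots,c_s$ are the moves of the critical steps. The blocks $\pi_j$ and $\pi'_j$ start in the same state and end in the same state, because the summary determines both. They use only moves among $c_1,\dots,c_j$. All steps of $\pi_j$ are reversible, so a sequence $\eta_j$ of these moves leads from the end of $\pi_j$ back to its start.

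Insert $\eta_j\pi'_j$ into $\rho$ just before $c_{j+1}$, or at the end if $j=s$. Insert $\pi_j\eta_j$ into $\rho'$ just after $c_j$, or at the start if $j=0$. A move at a subset of $T$ depends on, and changes, only the state on $T$. So the inserted sequences are loops of the full runs. In both restrictions to $T$, the $j$-th block is now $\pi_j\eta_j\pi'_j$.
\end{proof}

\subsection{The algorithm}

The \emph{view} of a history $h$ on $X$ is the family $w=(w_S)_{S\subseteq X}$ with $w_S=\sigma(h|S)$. The \emph{last state} of $w$ is the last state of $h$, which is part of $w_X$. By Lemma~\ref{lem:summary}(2), the view of $h\mu$ is computable from $w$ and $\mu$. We denote it by $w\mu$.

Let $\cR$ be the least set of views on at most $k$ objects that satisfies the following.
\begin{enumerate}
\item[(R0)] $\cR$ contains the view of each history of length zero whose state is in $\cI$.
\item[(R1)] Let $w,w'\in\cR$ be views on $X,Y$. Let $\mu$ be a move at $T\subseteq X\cap Y$ that is enabled in the last state of $w'$. If $w_T=w'_T$, then $w\mu\in\cR$.
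\end{enumerate}
In (R1) the move $\mu$ is applicable in the last state of $w$, because $w_T$ contains the last state on $T$.

\begin{proposition}\label{prop:exact}
$\cR$ consists exactly of the views of the histories $\rho|X$, where $\rho$ is a run and $X$ is a set of at most $k$ of its objects.
\end{proposition}

\begin{proof}
We show that all these views are in $\cR$ by induction on the length of $\rho$. Length zero is covered by (R0), since $\cI$ is closed under restriction. Let $\rho\mu$ be a run, with $\mu$ at $T$. If $T\not\subseteq X$, then $(\rho\mu)|X=\rho|X$. Otherwise, let $Y$ be the set of objects of a rule that enables $\mu$, and apply (R1) to the views of $\rho|X$ and $\rho|Y$.

For the converse we use induction on the derivation. The case (R0) is clear. In (R1), let $w$ and $w'$ come from runs $\rho$ and $\rho'$. By Lemmas~\ref{lem:sync} and~\ref{lem:loop} there are runs $\tau,\tau'$, on larger sets of objects, with $\tau|T=\tau'|T$. By Lemma~\ref{lem:summary}(3), the views of $\tau|X$ and $\tau'|Y$ are still $w$ and $w'$. In particular, $\mu$ is enabled in the last state of $\tau'$.

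Rename the objects of $\tau'$ outside $T$ so that they do not occur in $\tau$. This does not affect $\mu$. Merge the two runs by Lemma~\ref{lem:merge} and append $\mu$. The result is a run whose restriction to $X$ is $(\tau|X)\mu$, and this history has the view $w\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
The definition of $\cR$ is invariant under renaming, and (R1) involves at most $2k$ objects. So it suffices to compute $\cR$ over a fixed set of $2k$ objects. By Lemma~\ref{lem:summary}(1) there are $2^{\poly(2^kq)}$ views over this set, and saturation takes time polynomial in that bound. By Proposition~\ref{prop:exact}, this yields the summaries $\sigma(\rho|\emptyset)$ of all runs $\rho$. Their last states answer (a).

We claim that (b) holds if and only if one of these summaries ends with a value $A\in F$, and a non-empty sequence of the moves listed in it leads from $A$ to $A$. Given an infinite run as in (b), some $A\in F$ is produced twice. Cut the run after the second time. Conversely, let $\rho$ have such a summary. By Lemma~\ref{lem:replay}, the run $\rho^+$ can be continued by repeating the cycle forever, since these moves change only the cell $\emptyset$.
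\end{proof}

\section{Execution without Isolation}\label{se:race}

We now let calls overlap. A \emph{split script} is a keyed script whose commands are grouped into consecutive \emph{steps} of two kinds. A \emph{read} is a single \texttt{assume}. A \emph{write} is a block of assignments with two properties:
\begin{itemize}
\item in each assignment $R(\bar t,\bar z):=\varphi$, all table atoms of $\varphi$ have table $R$ and key $\bar t$;
\item executing the block twice in a row has the same effect as executing it once.
\end{itemize}
A keyed \texttt{UPDATE} without subqueries that sets bounded columns to given values is a write. So is any batch of keyed \texttt{INSERT} and \texttt{DELETE} statements without subqueries. Split scripts need not be anchored, and one write may change rows with unrelated keys.

An \emph{unisolated execution} starts from an initial database. At any time a new \emph{request} $f(\bar p)$ may begin, or a pending request may execute its next step atomically. A read can be executed only when its condition holds. The number of pending requests is unbounded. With one statement per step this is autocommit mode. It also covers scripts that read one snapshot and later commit a batch of insertions and deletions without conflict detection.

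\begin{theorem}\label{thm:race}
Given an application of split scripts, a precondition and an invariant, it is decidable whether the invariant holds in all unisolated executions. The problem is in 4EXPTIME, and in 3EXPTIME if all tables are initially empty.
\end{theorem}

\begin{proof}
Replace the variables of the invariant by constants and fix $(C,\cI)$ as in Section~\ref{se:reduction}. Consider a request $f(\bar p)$, and let $X$ be the set of objects in $\bar p$. By the two conditions above, a write of this request acts on each cell $T\subseteq X$ separately, through a map $g_T$ with $g_T\circ g_T=g_T$. Call $T$ \emph{stable} for this write if $g_T$ fixes its current value.

Add initially empty tables $\tb{At}_{f,i}(\bar p)$ for $i\ge2$, and regard $\tb{At}_{f,1}(\bar p)$ as always true. The maps $g_T$ ignore these tables. We define a cell system with the following rules, each of which requires $\tb{At}_{f,i}(\bar p)$.
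\begin{enumerate}
\item[(a)] If step $i$ is a read whose condition holds, insert $\tb{At}_{f,i+1}(\bar p)$.
\item[(b)] If step $i$ is a write, $T\subseteq X$, and all proper subsets of $T$ are stable, apply $g_T$ to the cell $T$.
\item[(c)] If step $i$ is a write and all subsets of $X$ are stable, insert $\tb{At}_{f,i+1}(\bar p)$.
\end{enumerate}
Each rule changes one cell. We claim that, ignoring the new tables, this system reaches the same values of the cell $\emptyset$ as the unisolated executions that start in $\cI$. The theorem then follows from Theorem~\ref{thm:cells}(a), with $m$ still at most doubly exponential in general and exponential for an empty start.

An unisolated execution is simulated step by step. A read becomes (a). A write becomes (b) for all $T\subseteq X$ in order of increasing size, followed by (c). Idempotence makes each cell stable once it has been treated.

Conversely, take a run of length $\ell$ on $V$ with initial state $D_0$. Give each object $\ell+1$ copies. A \emph{selection} $s$ chooses one copy $s(v)$ of each $v\in V$. There is a state in $\cI$ on all the copies in which every selection induces a copy of $D_0$. To build it, add the copies one at a time: to add a copy $v'$ of $v$, amalgamate the current state with its image under the renaming of $v$ to $v'$.

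From this state, begin $2^\ell$ requests for every script and every tuple of arguments. During the simulation we discard copies, at most one of each object per move, and selections use only the remaining copies. After $t$ moves we maintain two conditions.
\begin{enumerate}
\item[(I1)] Every selection induces a copy of the current state of the run, ignoring the new tables.
\item[(I2)] If $\tb{At}_{f,i}(\bar p)$ holds, then for every selection $s$ at least $2^{\ell-t}$ requests $f(s(\bar p))$ are waiting to execute step $i$.
\end{enumerate}

For a move of kind (a) or (c), let $2^{\ell-t-1}$ requests execute step $i$ for each distinct tuple $s(\bar p)$. By (I1), the reads succeed and the writes change nothing. Both conditions hold for $t+1$.

For a move of kind (b), choose one remaining copy $v^*$ of each $v\in X\setminus T$. For every way $s$ of choosing remaining copies of the objects in $T$, let one request execute step $i$, namely a request that uses $s$ on $T$ and the copies $v^*$ on $X\setminus T$. Then discard the copies $v^*$.

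Among the cells that contain no discarded copy, such a request can affect only subsets of $s(T)$. It leaves the proper subsets unchanged, because they are stable. It applies the copy of $g_T$ to the cell $s(T)$, which none of the other requests touches. This gives (I1). At most one request is used for each tuple of arguments, and $2^{\ell-t}-1\ge2^{\ell-t-1}$, which gives (I2).

At the end each object still has a copy. So a selection exists, and by (I1) the cell $\emptyset$ has the required value.
\end{proof}

\section{Lower Bounds}\label{se:hard}

\subsection{Hardness}

We prove the lower bounds of Theorem~\ref{thm:main}. Put $N=2^L$, where $L=n$ in case (iii), $L=2^n$ in case (ii), and $L=2^{2^n}$ in case (i). We simulate an alternating Turing machine with $N$ tape cells by an application of size polynomial in $n$ and the machine. This suffices, because alternating space $S$ equals deterministic time $2^{O(S)}$~\cite{CKS}.

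\paragraph*{Counters.}
We first attach to a key $\bar t$ a counter that counts to $N$. Its \emph{mode} is stored in rows with key $\bar t$ and is initially \emph{idle}, which we encode by the absence of a row. A script that writes at $\bar t$ may \emph{tick} an idle counter. After the $i$-th tick, the counter can become idle again only if $i<N$, and can become \emph{full} only if $i=N$. From a suitable initial database it can always complete the tick. A full counter stays full.

In cases (iii) and (ii), the bits are the facts $\tb{Bit}(\bar t,\bar z)$, with $\bar z$ ranging over $\{1,\dots,n\}$ and $\{0,1\}^n$ respectively. If all bits are set, a tick makes the counter full. Otherwise it executes
\[
\tb{Bit}(\bar t,\bar z):=\tb{Bit}(\bar t,\bar z)\oplus\forall\bar z'\,\bigl(\bar z'<\bar z\to\tb{Bit}(\bar t,\bar z')\bigr).
\]
The (lexicographic) order $<$ has a local definition of polynomial size.

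In case (i), the bit positions are the unbounded values $c$ in a read-only table $K$. A read-only table $\tb{Pos}(c,\bar z)$ with $\bar z\in\{0,1\}^n$ gives each of them a number below $L$. The precondition says that all other tables are empty and that
\[
\forall x\forall y\,\bigl(K(x)\land K(y)\land\forall\bar z\,(\tb{Pos}(x,\bar z)\leftrightarrow\tb{Pos}(y,\bar z))\to x=y\bigr).
\]
The counter has bits $\tb{Bit}(\bar t,c)$ and a pointer $\tb{Ptr}(\bar t,\bar z)$, which is a number below $L$ and is initially $0$. A tick sets the mode to \emph{read}. Three kinds of auxiliary scripts complete it. Each has an extra parameter $c$, and assumes that $c\in K$ and that the number of $c$ equals the pointer.
\begin{enumerate}
\item In mode \emph{read}, go to mode $\tb{write}_b$, where $b$ is the complement of $\tb{Bit}(\bar t,c)$.
\item In mode $\tb{write}_b$, set $\tb{Bit}(\bar t,c)$ to $b$.
\item In mode $\tb{write}_b$, assume that $\tb{Bit}(\bar t,c)$ equals $b$. If $b=1$, reset the pointer and become idle. If $b=0$, become full when the pointer is $L-1$, and otherwise increment the pointer and go to mode \emph{read}.
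\end{enumerate}
The second kind writes only at $(\bar t,c)$ and the others only at $\bar t$, so all are anchored. Since $c$ is unique, they perform a binary increment. They can always finish if every number below $L$ occurs in $K$.

\paragraph*{Configurations.}
We may assume that the machine starts on a blank tape, with the input built into its control, and stays within its $N$ cells. Every configuration has two successors, numbered $0$ and $1$. Write a configuration as a word $a_0a_1\cdots a_{N+1}$ with end markers $a_0=a_{N+1}=\#$, in which one letter also carries the control state. For $j\in\{0,1\}$ there is a function $\delta_j$ such that letter $i$ of successor $j$ is $\delta_j(a_{i-1},a_i,a_{i+1})$, for $1\le i\le N$. Let $\delta_2(a,b,c)$ be the first tape letter of the initial configuration if $a=\#$, and a blank otherwise.

Each value $u$ spells out a word over time. It has a counter and at most one row holding a \emph{window} $(e,a,b,c)$, which consists of a parity bit and three letters and is stored in one bounded column. If $u$ has no window, a script gives it a window $(0,\#,b,c)$ with $b\ne\#$ and ticks its counter. If the counter is idle and $c\ne\#$, a script replaces $(e,a,b,c)$ by $(1-e,b,c,d)$ for any $d$, and ticks. Thus $u$ shows at most $N$ windows, numbered from $0$. Window $i$ has parity $i\bmod2$ and consists of letters $i,i+1,i+2$ of one word $W_u$.

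For each $j\in\{0,1,2\}$, each pair $(u,v)$ has a counter and a bit $e$, initially $0$. A \emph{check} is a script that writes at $(u,v)$. It assumes that this counter is idle, that the windows of $u$ and $v$ both have parity $e$, and that the middle letter of $v$ is $\delta_j$ of the letters of $u$. It flips $e$ and ticks the counter. Another script inserts $\tb{Succ}_j(u,v)$ when the counter is full and both windows end in $\#$.

If $\tb{Succ}_j(u,v)$ is inserted, then $N$ checks have succeeded. They saw alternating parities, so they saw $N$ distinct windows of $u$ in increasing order, and likewise for $v$. Only $N$ windows exist, so the $i$-th check saw the $i$-th window of both. Therefore $W_u$ and $W_v$ are complete words, and $W_v$ arises from $W_u$ by $\delta_j$. In particular, $\tb{Succ}_2(u,v)$ implies that $W_v$ is the initial configuration.

\paragraph*{Acceptance.}
Further scripts write at $u$. One records the kind of a control state (existential, universal or accepting) when it appears in the middle of the window of $u$. For $j\in\{0,1\}$, one inserts $\tb{Good}_j(u)$ if $\tb{Succ}_j(u,v)\land\tb{Acc}(v)$ holds. The last inserts $\tb{Acc}(u)$ if the recorded kind is accepting, or existential with one of the facts $\tb{Good}_j(u)$, or universal with both. The invariant is
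\[
\forall x,y\ \ \G\,\neg\bigl(\tb{Succ}_2(x,y)\land\tb{Acc}(y)\bigr).
\]

By induction on time, if $\tb{Acc}(u)$ is inserted and $W_u$ is a reachable configuration, then the machine accepts from $W_u$. So a violation implies that the machine accepts.

Conversely, take one value for each node of a finite accepting computation tree, and in case (i) a full set of bit positions. Let all nodes show their windows in lockstep. After each window, perform the checks for all edges of the tree, and the check with $j=2$ for the pair (root, root). Then insert the $\tb{Succ}$ facts and derive $\tb{Acc}$ from the leaves upwards. This violates the invariant.

In case (iii) no table has more than three columns. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Undecidable extensions}

\begin{theorem}\label{thm:undec}
The verification problem for anchored keyed scripts becomes undecidable, already for properties of the form $\forall\bar x\,\G\,\theta$, if any one of the following is allowed:
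\begin{enumerate}
\item one split script, executed serially, that writes at both keys $(x)$ and $(x,y)$;
\item one \texttt{assume} with a negated existential quantifier over the unbounded domain;
\item one \texttt{DELETE} whose condition does not fix the key;
\item one functional dependency in the precondition;
\item existential quantifiers over the unbounded domain in $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from halting of two-counter machines. Let $0$ be a constant and $P$ a binary table, and put $\mathrm{pred}(x,y)=P(x,y)\land x\ne0$. Suppose that we can arrange two things. First, in each execution, the pairs that ever satisfy $\mathrm{pred}$ form a partial function. Second, $\mathrm{pred}$ can be made to hold along arbitrarily long chains that end in $0$. A value from which the function leads to $0$ then represents a unique number, its distance from $0$.

Use an initially empty table $\tb{Conf}_s(x,y)$ for each control state $s$. One script inserts $\tb{Conf}_{s_0}(0,0)$. For an instruction on the first counter that leads from $s$ to $s'$, a script assumes $\tb{Conf}_s(x,y)$ and inserts $\tb{Conf}_{s'}(x',y)$. It also assumes $\mathrm{pred}(x',x)$ for an increment, $\mathrm{pred}(x,x')$ for a decrement, and $x=x'=0$ for a successful zero test. The second counter is symmetric. These scripts are anchored and split. Every inserted fact represents a reachable configuration, and a long enough chain allows any finite computation. So $\forall x,y\ \G\,\neg\tb{Conf}_{\mathrm{halt}}(x,y)$ holds if and only if the machine does not halt.

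It remains to provide $P$ in each case.
\begin{enumerate}
\item Starting from empty tables, use $\assume\neg\tb{Used}(x);\ \ins\tb{Used}(x);\ \ins P(x,y)$.
\item Starting from an empty $P$, use $\assume\neg\exists y'P(x,y');\ \ins P(x,y)$.
\item Let $P$ initially contain all pairs, and let $\bot$ be another constant. A script with parameters $x$ and $y\ne\bot$ deletes all rows $(x,y')$ with $y'\ne y$. Add the conjunct $\neg P(x,\bot)$ to $\mathrm{pred}$.
\item Let $P$ be read-only, and require in the precondition that it is a partial function.
\item Let a script insert arbitrary rows into an initially empty $P$, and take
\[
\theta=\tb{Conf}_{\mathrm{halt}}(x,y)\to\exists u,v,w\,\bigl(P(u,v)\land P(u,w)\land v\ne w\bigr).
\]
Since $P$ only grows, it has been a partial function up to the time of any violation.\qedhere
\end{enumerate}
\end{proof}

All scripts in item 1 are split scripts. Their invariants are thus undecidable under serial execution, while Theorem~\ref{thm:race} decides them when isolation is switched off.

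\section{Discussion}

\paragraph*{Related work.}
Temporal verification of database-driven systems is surveyed in~\cite{DHV}. Hierarchical artifact systems~\cite{DLV} have a read-only database with foreign keys and arithmetic, together with updatable relations that are accessed by inserting or retrieving one tuple. State-bounded systems~\cite{BCDDM} allow general updates but bound the number of values in each state. Recency-bounded verification~\cite{AAAMR} explores only the runs that modify recent values. Array-based artifact systems~\cite{CGGMR} support bulk updates, and are decidable under restrictions such as locality, which forbids comparing entries of different rows. Each of these models has features that ours lacks. To our knowledge, no earlier decidability result combines unbounded tables of arbitrary arity with insertions, deletions, absence tests and unrestricted joins. Tools such as Mediator~\cite{WDLC} and Whiel~\cite{Whiel} take the complementary approach of searching for invariants.

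The closest precedent for the anchoring condition is the theorem of Harrison, Ruzzo and Ullman~\cite{HRU} that safety is decidable for access control commands with a single operation. Their conditions test only for the presence of rights, so deletions can be ignored and the order of events plays no role. Section~\ref{se:running} shows that with absence tests the order matters. Immediate observation nets~\cite{ERW} also change one component while reading others. Their extension with data~\cite{BGKMWW} attaches one datum to each agent, and has no updatable relations between data.

Our method builds on the verification of parameterized systems with non-atomic shared memory~\cite{Hague,EGM,LMW,MSW}. That work shows that the lack of locks can restore decidability. Repeating a write by means of a copy of its author comes from there. So does recording first occurrences of actions: our summaries refine the signatures of~\cite{MSW}. The memory in those systems is a bounded set of variables, or a tree of such sets, whereas ours is indexed by tuples of values and queried by joins. Boja\'nczyk, Segoufin and Toru\'nczyk~\cite{BST} use amalgamation of read-only databases for verification; we amalgamate runs that update the database. The encoding in Theorem~\ref{thm:undec} is the familiar one behind the undecidability of Datalog under functional dependencies~\cite{AH}.

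\paragraph*{Conclusion and future work.}
For anchored keyed scripts, universal temporal properties of a whole application are decidable, and we have determined their complexity. For split scripts without isolation, universal invariants are decidable with no anchoring condition.

The algorithm also explains which invariant a user of the method of~\cite{IKR} would have to find. Consider anchored scripts, an empty initial database and a true invariant, and let $k$ bound both the number of parameters and the number of variables of the invariant. Let ghost tables record $\sigma(\rho|S)$ for all sets $S$ of at most $k$ objects. Consider the universal sentence which says that, on every such set, the recorded summaries form a view in $\cR$ whose last state is the current one. It is inductive by (R0) and (R1), and it implies the given invariant by Proposition~\ref{prop:exact}. So ghost tables and universal invariants form a complete proof method for this class. For $k=2$, two unbounded variables suffice.

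We have not implemented the procedures. The lower bounds use long counters stored in single cells, and it would be useful to know how large $\cR$ is for real applications. We have also not determined the exact complexity of the problem in Theorem~\ref{thm:race}. Finally, Theorem~\ref{thm:undec} rules out bulk updates and uniqueness constraints in general, but leaves open which restricted forms of them can be added.

\end{document}
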